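\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\GS}{GS}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle #1|}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\pur}{\Phi_{\mathrm{Purify}}}

\title{Random purification and optimal tomography\\ need only polylogarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

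\begin{abstract}
Sample-optimal tomography of a mixed state requires a measurement which is entangled across many copies. The known circuits for it have depth polynomial in the dimension, and hence exponential in the number of qubits of the state. We show that depth polynomial in the number of qubits is enough. A rank-$r$ state in dimension $d$ can be learned to infidelity $\eps$ with probability $1-\delta$ from the optimal $n=O((rd+\log(1/\delta))/\eps)$ copies, by a circuit of size $\poly(n)$ and depth $\log(1/\delta)\cdot\polylog(n)$. These bounds include all classical processing.

Pelecanos, Spilecki, Tang, and Wright reduced mixed state tomography to pure state tomography using the random purification channel. Our main result is a circuit of polynomial size and polylogarithmic depth for this channel. It uses no Schur transform. It attaches a label to each copy, symmetrizes, and then ``cools'' the labels by a long sequence of weak measurements, all of which can be performed at once. The same method gives weak Schur sampling and quasi-purification in polylogarithmic depth.
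\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{tomography} algorithm receives $n$ copies of an unknown state $\rho\in\C^{d\times d}$ and must describe a state close to $\rho$. For states of rank $r$, infidelity $\eps$, and failure probability $\delta$, Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} achieved the optimal sample complexity $n=O((rd+\log(1/\delta))/\eps)$ with $\poly(n)$ gates. Their algorithm begins with the \emph{random purification channel} of Tang, Wright, and Zhandry~\cite{TWZ25}, which satisfies
\[
\pur^{d,r}(\rho^{\otimes n})=\E_{\ket{\bm\rho}}\ketbra{\bm\rho}^{\otimes n}
\]
for a uniformly random purification $\ket{\bm\rho}\in\C^d\otimes\C^r$. It then measures the purified copies separately.

A state on $q$ qubits has $d=2^q$, so the number of gates must be exponential in $q$. The \emph{depth} need not be, since all the copies are available at the start. The obstacle is the entangled step, which cannot be omitted~\cite{CLL24,NZ26}. It is implemented in~\cite{TWZ25,PSTW25} by Schur transforms~\cite{BCH05,BFG+25}, for which the best depth bounds we know are polynomial in~$n$. We remove this obstacle.

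\begin{theorem}[Random purification in polylogarithmic depth]\label{thm:purify}
Let $n,d,r\geq1$ and $0<\delta\leq1/2$, and set $N=n+r+\log d+\log(1/\delta)$. The channel $\pur^{d,r}$ on $n$ copies can be implemented to diamond distance $\delta$ by a circuit of size $\poly(N)$ and depth $\log(1/\delta)\cdot\polylog(N)$.
\end{theorem}

Our circuits consist of one- and two-qubit gates, and classical computation counts toward both size and depth. The guarantee holds on the whole domain of the channel (Section~\ref{sec:rep}), and not only on inputs $\rho^{\otimes n}$. For such a guarantee, depth $\Omega(\log n)$ is necessary even at small constant error.\footnote{Take $d=r=2$ and compare the inputs $\ket{00\cdots0}$ and $\ket{10\cdots0}$. The channel moves the $1$ to a uniformly random position, so the light cone of the first qubit must contain a constant fraction of the outputs.} Figure~\ref{fig:purify} gives the algorithm.

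\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Given $n$ copies of $\rho$:
\begin{enumerate}
\item Give the $k$-th copy a \emph{label} $\ket{k}\in\C^n$. Symmetrize the $n$ labeled copies.
\item Run the cooling round of Figure~\ref{fig:cool} on the labels. It reports how many labels have each value. Repeat until no label exceeds $r$.
\item Sample a Haar random $\bm V\in U(r)$ and apply it to every label. Output the labeled copies.
\end{enumerate}
\end{minipage}}
\caption{Random purification by cooling. The labels become the purifying registers.}
\label{fig:purify}
\end{figure}

The copies of $\rho$ are touched only once, by a controlled permutation. The remainder of the circuit is mostly matrix arithmetic, and representation theory appears only in its analysis. This answers the question in~\cite[Section 1.3]{PSTW25} of whether the channel has an elementary implementation.

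\subsection{Mixed state tomography: sample-optimal and parallel}

Our first application is to the problem that motivated the construction.

\begin{theorem}[Parallel mixed state tomography]\label{thm:tomography}
Let $0<\eps,\delta\leq 1/2$. There is a circuit of size $\poly(n)$ and depth $\log(1/\delta)\cdot\polylog(n)$ which takes
\[
n=O\Big(\frac{rd+\log(1/\delta)}{\eps}\Big)
\]
copies of a state $\rho\in\C^{d\times d}$ of rank at most $r$, and outputs a state $\widehat{\bm\rho}$ satisfying $\mathrm F(\rho,\widehat{\bm\rho})\geq1-\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We parallelize each step of the reduction in~\cite{PSTW25}. Let $D=dr$. The parameters $D$, $1/\eps$, and $\log(1/\delta)$ are all $O(n)$. First apply Theorem~\ref{thm:purify} with error $\delta/3$ to obtain copies of $\ket{\bm\rho}\in\C^D$. Next measure each copy in an independent Haar random basis. By Fact~\ref{fact:nc} and Lemma~\ref{lem:unitary} below, this takes depth $\polylog(n)$ at total error $\delta/3$.

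Let $\ket{\bm v_1},\dots,\ket{\bm v_n}$ be the outcomes and put $\widehat{\bm\sigma}=\frac1n\sum_i((D+1)\ketbra{\bm v_i}-I)$. By~\cite[Theorem 5]{GKKT20}, there are constants $c_1,c_2>0$ such that, for $0<t\leq1$,
\[
\Pr\big[\|\widehat{\bm\sigma}-\ketbra{\bm\rho}\|\geq t\big]\leq2\exp(c_1D-c_2nt^2).
\]
For $t=\sqrt\eps/4$ and our choice of $n$, this is at most $\delta/3$. Outside this event, the top eigenvalue of $\widehat{\bm\sigma}$ is at least $3/4$ and the others have absolute value at most $1/4$. The top eigenvector has a component of norm at most $t/(1-t)\leq\sqrt\eps/3$ orthogonal to $\ket{\bm\rho}$. Compute $\widehat{\bm\sigma}^k$ for a sufficiently large $k=O(\log(D/\eps))$ and normalize its longest column. This takes depth $\polylog(n)$ and gives $\ket{\bm v}$ with $|\langle\bm v|\bm\rho\rangle|^2\geq1-\eps$. Output $\widehat{\bm\rho}=\tr_2\ketbra{\bm v}$. Fidelity does not decrease under partial trace, which proves the claim.
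\end{proof}

For a $q$-qubit state, the depth is $\poly(q,\log(1/\eps),\log(1/\delta))$. As far as we know, all earlier sample-optimal algorithms of size $\poly(n)$ have depth exponential in $q$, even for constant $\eps$ and $\delta$. This includes the recent implementation of Keyl's measurement in depth $\poly(d,n,\log(1/\delta))$~\cite{PGM26}; see also~\cite{QFT26}. Shallow sample-optimal measurements were known for pure states~\cite{CK26}. Girardi, Mele, and Lami~\cite{GML25} gave a simple formula for the purification channel, and Lowe and Tan~\cite{LT26} gave an elementary description of optimal tomography, but these descriptions do not come with shallow circuits.

\subsection{Purifying by cooling}

\paragraph{The two copy case.}
Step 1 of Figure~\ref{fig:purify} pairs the symmetric part of the input with the label state $\ket{12}+\ket{21}$, and the antisymmetric part with $\ket{12}-\ket{21}$. Think of small labels as having low energy. Operations which treat the two labels alike can lower the first state to $\ket{11}$, but cannot change the second. Once the labels are as cold as possible, their histogram is $(2,0)$ or $(1,1)$, according to the result of a swap test on the input.

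\paragraph{The general case.}
In the Schur--Weyl block indexed by a partition $\lambda$, the coldest label state is the highest weight vector, and its histogram is $\lambda$. A rank-$r$ input only occupies blocks with $\ell(\lambda)\leq r$ rows, so cooling brings every label into $[r]$. Symmetry then forces the output of Step 3 to be a random purification, however the cooling was done.

To cool, we weakly measure each collective observable of the labels, many times over. The resulting Kraus operator is close to a multiple of $\bm G^{\otimes n}$, where $\bm G$ is an $n\times n$ matrix determined by the outcomes. The singular values of $\bm G$ drift exponentially far apart. This drives the labels to a rotated highest weight vector, and we can compute the rotation and undo it. Collapse under such \emph{continuous isotropic measurement} was studied by Shojaee et al.~\cite{SJR+18} and Jackson and Caves~\cite{JC23} for spins. We prove a discrete version with polynomial bounds, uniformly in $\lambda$.

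This procedure looks sequential. However, in the computational basis of the measuring qubits, all of its interactions multiply out to a single operation $g^{\otimes n}$ with $g\in U(n)$, and $g$ can be computed by a binary tree of matrix products. It remains to apply $g$ to each label. For this we use an idea of Nehoran and Yuen~\cite{NY26}, who showed that any unitary can be parallelized using a number of ancillas polynomial in its dimension. Applied to the whole channel, their result would need exponentially many ancillas in $n$. A label has dimension only~$n$.

\paragraph{Further applications.}
The cold histogram reveals $\lambda$, so we also obtain the measurement which begins most entangled algorithms for learning and testing states.

\begin{theorem}[Parallel Schur sampling and quasi-purification]\label{thm:schur}
Let $0<\delta\leq1/2$ and $N=n+\log d+\log(1/\delta)$. The following operations on $(\C^d)^{\otimes n}$ can be implemented to diamond distance $\delta$ in size $\poly(N)$ and depth $\log(1/\delta)\cdot\polylog(N)$.
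\begin{enumerate}
\item Weak Schur sampling, including its post-measurement state.
\item Quasi-purification, i.e.\ weak Schur sampling with outcome $\bm\lambda$, followed by $\pur^{d,\ell(\bm\lambda)}$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:hayashi} adds Hayashi's measurement to this list, at inverse polynomial accuracy and with size polynomial in the dimension. Thus the measurements behind the unbiased estimators of~\cite{PSTW25}, which are used for classical shadows, metrology, and tomography with limited entanglement, can also be approximated in depth $\polylog(nd)$.

\subsection{Discussion}

\paragraph{Circuit size.}
Our polynomials are very large: a cooling round uses $O(n^{29})$ measuring qubits. We have not tried to optimize this. How small can the circuit be while its depth stays polylogarithmic?

\paragraph{The dependence on $\delta$.}
The factor $\log(1/\delta)$ in the depth comes from repeating failed cooling rounds. We do not know whether it can be removed.

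\paragraph{Inputs of larger rank.}
Cooling gives a meaning to the parameter $\ell(\bm\lambda)$ in quasi-purification: it is the smallest number of label values that the symmetrized input can occupy. If $\ell(\bm\lambda)>r$, then Step 2 of Figure~\ref{fig:purify} never finishes.

\subsection{Organization}
Section~\ref{sec:prelims} contains preliminaries. Section~\ref{sec:unitary} shows how to apply a small unitary in low depth, and Section~\ref{sec:cool} analyzes the cooling round. We prove Theorem~\ref{thm:purify} in Section~\ref{sec:channel}, and treat the further applications in Section~\ref{sec:apps}.

\section{Preliminaries}\label{sec:prelims}

Random variables are written in bold. The norm $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on matrices, and $\mathrm F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1^2$. An invertible matrix factors uniquely as $X=UR$, with $U$ unitary and $R$ upper triangular with positive diagonal. We write $\GS(X)=U$, for Gram--Schmidt.

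\subsection{Parallel circuits}

Circuits may use ancillas, single-qubit measurements, and arbitrary gates on any two qubits. A circuit is \emph{$N$-shallow} if it has size $\poly(N)$ and depth $\polylog(N)$. We use standard results on parallel arithmetic~\cite{Ber84,Coo85,BCH86,Rei86}: iterated sums and products of numbers and matrices, determinants, quotients, square roots, and the elementary functions can be computed to $\poly(N)$ bits by $N$-shallow classical circuits, when the inputs and outputs have $\poly(N)$ bits. They have the following consequences.

\begin{fact}[Parallel arithmetic]\label{fact:nc}
Each of the following has an $N$-shallow circuit.
\begin{enumerate}
\item The map $\ket{x}\ket0\mapsto\ket{x}\ket{f(x)}$, if $f$ has an $N$-shallow classical circuit. Also the map $\ket x\mapsto\ket{f(x)}$, if in addition $f$ is injective and its inverse has such a circuit.
\item Computing $\GS(X)$ to $N$ bits, if $X$ has dimension at most $N$ and singular values in $[2^{-N},2^N]$.
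\item Sampling a matrix which, except with probability $2^{-N}$, is within $2^{-N}$ of a Haar random element of $U(m)$, for $m\leq N$.
\end{enumerate}
\end{fact}

The first item is reversible computation followed by uncomputation. The second follows from the determinant formula for Gram--Schmidt. For the third, apply $\GS$ to a matrix of standard complex Gaussians, sampled to $\poly(N)$ bits by the Box--Muller formula. Its singular values lie in $[2^{-O(N)},2^{O(N)}]$ with the required probability.

\subsection{Representation theory}\label{sec:rep}

Let $P(\pi)$ permute $n$ registers according to $\pi\in S_n$. Schur--Weyl duality gives
\[
(\C^m)^{\otimes n}\cong\bigoplus_{\lambda\vdash n,\ \ell(\lambda)\leq m}\mathrm{Sp}_\lambda\otimes V^m_\lambda .
\]
Permutations act irreducibly on $\mathrm{Sp}_\lambda$, and $X^{\otimes n}$ acts as $I\otimes\nu_\lambda(X)$, where $\nu_\lambda$ is irreducible and $\nu_\lambda(X^\dagger)=\nu_\lambda(X)^\dagger$. An operator which commutes with all permutations has the form $\bigoplus_\lambda I\otimes K_\lambda$. We write $\Pi_\lambda$ for the projector onto block $\lambda$. \emph{Weak Schur sampling} is the measurement $\{\Pi_\lambda\}$.

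\paragraph{The symmetric subspace across two registers.}
Let $\A$ consist of $n$ registers $\C^d$ and $\B$ of $n$ registers $\C^m$. By~\cite[Lemma 3.2]{PSTW25}, the symmetric subspace of the $n$ pairs is
\begin{equation}\label{eq:howe}
\vee^n(\C^d\otimes\C^m)=\bigoplus_{\lambda\vdash n,\ \ell(\lambda)\leq\min(d,m)}\ket{\mathrm{EPR}_\lambda}\otimes V^d_\lambda\otimes V^m_\lambda,
\end{equation}
where $\ket{\mathrm{EPR}_\lambda}\in\mathrm{Sp}_\lambda\otimes\mathrm{Sp}_\lambda$ is maximally entangled. For a state $\omega$ on $\A$, let $\omega_\lambda=\tr_{\mathrm{Sp}_\lambda}(\Pi_\lambda\omega\Pi_\lambda)$. The domain of $\pur^{d,r}$ consists of the states supported on blocks with $\ell(\lambda)\leq r$, and on it
\begin{equation}\label{eq:channel}
\pur^{d,r}(\omega)=\bigoplus_\lambda\ketbra{\mathrm{EPR}_\lambda}\otimes\omega_\lambda\otimes\frac{I}{\dim V^r_\lambda}.
\end{equation}
This domain contains $\rho^{\otimes n}$ whenever $\rho$ has rank at most $r$~\cite[Section 3.3]{PSTW25}.

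\paragraph{Highest weights.}
For the labels we take $m=n$ and write $V_\lambda=V^n_\lambda$. The \emph{histogram} of a string in $[n]^n$ lists how often each of $1,\dots,n$ occurs. The weight space of weight $h$ is spanned by the strings with histogram $h$. For $\mu\in\R^n$, with the convention $\mu_{n+1}=0$, define
\[
\Delta_\mu(X)=\prod_{k=1}^n|\det X_{[k]}|^{\mu_k-\mu_{k+1}},
\qquad
C(\mu)=\sum_{i=1}^n\mu_i(\mu_i+n+1-2i),
\]
where $X_{[k]}$ is the top-left $k\times k$ block. Let $\alpha_i=e_i-e_{i+1}$ for $1\leq i<n$. Fix Hermitian $n\times n$ matrices $H_1,\dots,H_{n^2}$ with $\tr(H_aH_{a'})=\delta_{aa'}$, obtained by normalizing the nonzero Hermitian and anti-Hermitian parts of the matrix units. Let $J_a$ be the sum of $H_a$ over all tensor factors, so that $(e^{tH_a})^{\otimes n}=e^{tJ_a}$. Then $\|H_a\|\leq1$ and $\|J_a\|\leq n$.

The following facts hold for partitions $\lambda$ of any size with at most $n$ rows; see~\cite{GW09}.
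\begin{enumerate}
\item[(R1)] The vectors of weight $\lambda$ in $V_\lambda$ are the multiples of one unit vector $\ket{v_\lambda}$. Every other weight has the form $\lambda-\alpha_i-\sum_jc_j\alpha_j$, with all $c_j\geq0$ and $\lambda_i>\lambda_{i+1}$. In particular, it is lexicographically smaller than $\lambda$.
\item[(R2)] If $R$ is upper triangular, then $\nu_\lambda(R)\ket{v_\lambda}$ is a multiple of $\ket{v_\lambda}$. For every $X$, we have $|\bra{v_\lambda}\nu_\lambda(X)\ket{v_\lambda}|=\Delta_\lambda(X)$.
\item[(R3)] The Casimir operator $\sum_aJ_a^2$ acts on $V_\lambda$ as the scalar $C(\lambda)$.
\end{enumerate}

\section{Applying a small unitary in parallel}\label{sec:unitary}

The next lemma is a version of the parallel unitary synthesis of Nehoran and Yuen~\cite{NY26}, and the idea of encoding into continuous-variable modes is theirs. We need the unitary to be part of the input and the error to be exponentially small, so we give a full proof.

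\begin{lemma}[Applying a unitary from its description]\label{lem:unitary}
For all $m,p\geq1$ there are $p'=O(p+\log m)$ and an $(m+p)$-shallow circuit with the following property. Let $U\in U(m)$, and let $\ket{\widetilde U}$ be the binary description of a matrix within $2^{-p'}$ of $U$. For every unit $\ket\psi\in\C^m$, the circuit maps $\ket{\widetilde U}\ket\psi\ket0$ to $\ket{\widetilde U}\ket{\psi'}$, where $\ket{\psi'}$ is within $2^{-p}$ of $U\ket\psi\ket0$.
\end{lemma}

The description is left unchanged, so the same error bound holds for superpositions of descriptions.

\begin{proof}
We encode $\ket\psi$ as a wavefunction on which $U$ acts by a classical change of variables.

\emph{Three shears.} Write $U=X+iY$ with $X,Y$ real. The matrix $O=\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$ is orthogonal and maps $(\psi,-i\psi)$ to $(U\psi,-iU\psi)$. The orthogonal matrix
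\begin{equation}\label{eq:shears}
S=\begin{pmatrix}0&O\\-O^T&0\end{pmatrix}
=\begin{pmatrix}I&O\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\-O^T&I\end{pmatrix}
\begin{pmatrix}I&O\\0&I\end{pmatrix}
\end{equation}
maps $(0,\phi)$ to $(O\phi,0)$. Using two extra qubits, it therefore suffices to apply $S$ to a state in $\C^M$, where $M=4m$.

\emph{The encoding.} Let $R$ and $1/h$ be powers of two, and let $\Gamma=h(\mathbb Z+\frac12)\cap[-R,R]$. For $c\in\{0,1\}$, let $\ket{\phi_c}$ be the unit vector proportional to $\sum_{t\in\Gamma}t^ce^{-t^2/2}\ket t$. These two vectors are orthogonal. Encode $\ket j\in\C^M$ by placing $\ket{\phi_1}$ in the $j$-th of $M$ registers and $\ket{\phi_0}$ in the others. The encoding of $\psi\in\C^M$ has amplitude $Z\cdot f_\psi(y)$ at $y\in\Gamma^M$, where
\[
f_\psi(y)=(\psi^Ty)\,e^{-\|y\|^2/2},
\qquad
Z^2\sum_{y\in\Gamma^M}e^{-\|y\|^2}=\frac{\sum_{t\in\Gamma}e^{-t^2}}{\sum_{t\in\Gamma}t^2e^{-t^2}}=O(1).
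\]

To implement the encoding, first convert $j$ to its indicator string by Fact~\ref{fact:nc}. Then map each bit $\ket c$ to $\ket{\phi_c}$ as follows, storing $t$ as a sign and a magnitude. Controlled on $c$, prepare the magnitude with amplitudes proportional to $t^ce^{-t^2/2}$ for $t>0$. A Hadamard gate then turns $c$ into the sign. To prepare the magnitude, start from amplitudes proportional to $e^{-t}$, which is a product state over the bits of $t$. Rotate a flag qubit to have amplitude $t^ce^{t-t^2/2}/3\leq1$ on $\ket1$. The rotations controlled by the bits of the angle commute, and can be done in parallel by fanning out the flag in their common eigenbasis. The flag is $1$ with a known probability that is bounded below by a constant. Hence $O(1)$ rounds of exact amplitude amplification~\cite{BHMT02} finish the preparation, up to the error in the angles.

\emph{The change of variables.} Apply the three shears in~\eqref{eq:shears} to $y$, using $\widetilde U$ in place of $U$. Round each added vector to $h\mathbb Z^{M/2}$ and add modulo $2R$. Each rounded shear is a bijection of $\Gamma^M$, inverted by subtraction, so Fact~\ref{fact:nc} implements it in place. Call the composition $\pi$.

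Each exact shear and its inverse have norm at most $2$. So for $\|y\|\leq R/10$, no wraparound occurs in computing $\pi^{-1}(y)$, and
\[
\|\pi^{-1}(y)-S^Ty\|\leq\xi,\qquad \xi=O(\sqrt M\,h+2^{-p'}R).
\]
We have $f_\psi(S^Ty)=f_{S\psi}(y)$ and $\|\nabla f_\psi(y)\|\leq(1+\|y\|^2)e^{-\|y\|^2/2}$. If $\xi\leq1/R$, it follows that
\[
|f_\psi(\pi^{-1}(y))-f_{S\psi}(y)|=O(\xi R^2)\cdot e^{-\|y\|^2/2}
\]
on this ball. Thus, restricted to the ball, the permuted state is within $O(\xi R^2)$ of the encoding of $S\psi$. By a Gaussian tail bound on each coordinate, the latter has squared norm at most $\zeta=\poly(M,R)\cdot e^{-\Omega(R^2/M)}$ outside the ball. Both are unit vectors, so their total distance is $O(\sqrt{\xi R^2+\zeta})$.

Finally, undo the encoding. Take $R=\poly(m,p)$, and take $\log(1/h)$, $p'$, and the precision of the angles to be sufficiently large and $O(p+\log m)$. The error is then at most $2^{-p}$, and every step is $(m+p)$-shallow.
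\end{proof}

\section{Cooling the labels}\label{sec:cool}

This section concerns only the label space $(\C^n)^{\otimes n}$. Set
\[
\theta_0=\frac1{8n^3},\qquad \kappa=\frac1{256000\,n^9},\qquad\theta=\kappa\theta_0,\qquad T=\frac1{100\kappa^3},\qquad L=Tn^2.
\]
These values are chosen so that
\begin{equation}\label{eq:params}
T\kappa^3=\frac1{100}\qquad\text{and}\qquad\tau:=T\theta^2=40n^3.
\end{equation}
Extend $H_a$ and $J_a$ periodically to $1\leq a\leq L$. The indices then fall into $T$ \emph{sweeps} through the basis.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Given $n$ labels:
\begin{enumerate}
\item Prepare $L$ qubits in the uniform superposition over $z\in\{\pm1\}^L$. Controlled on $z$, apply
\[g(z)=e^{i\theta z_LH_L}\cdots e^{i\theta z_1H_1}\]
to every label.
\item Measure each of these qubits in the basis $\{(\ket{+1}-ib\ket{-1})/\sqrt2\}_{b=\pm1}$. Call the outcomes $\bm b_1,\dots,\bm b_L$.
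\item Compute $\bm G=e^{\theta\bm b_LH_L}\cdots e^{\theta\bm b_1H_1}$. Sample a Haar random $\bm W\in U(n)$ and set $\bm U=\GS(\bm G\bm W)$.
\item Apply $\bm U^\dagger$ to every label. Measure the histogram of the labels, and nothing else about them.
\end{enumerate}
\end{minipage}}
\caption{One cooling round.}
\label{fig:cool}
\end{figure}

\begin{theorem}[Cooling]\label{thm:cool}
The cooling round has the following properties.
\begin{enumerate}
\item Its Kraus operators commute with all permutations of the labels.
\item On any state in block $\lambda$, it reports the histogram $\lambda$ with probability at least $0.9$.
\item It can be implemented to diamond distance $2^{-p}$ by an $(n+p)$-shallow circuit.
\end{enumerate}
\end{theorem}

\subsection{A formula for the Kraus operators}

Since $g(z)^{\otimes n}=e^{i\theta z_LJ_L}\cdots e^{i\theta z_1J_1}$, each qubit controls one factor. Preparing the $a$-th qubit and measuring it with outcome $b$ replaces that factor by
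\[
\frac12\big(e^{i\theta J_a}+ib\,e^{-i\theta J_a}\big)=\frac{1+ib}2\big(\cos(\theta J_a)+b\sin(\theta J_a)\big).
\]
Up to phases depending only on the outcomes, Steps 1 and 2 therefore apply the isometry
\[
\mathcal K=2^{-L/2}\sum_{b\in\{\pm1\}^L}\ket b\otimes\prod_{a=L}^{1}\big(\cos(\theta J_a)+b_a\sin(\theta J_a)\big)
\]
and measure $b$. Write $G_b$ for the value of $\bm G$ at outcome $b$. On $V_\lambda$, we compare $\mathcal K$ with
\[
\widetilde{\mathcal K}=2^{-L/2}e^{-\tau C(\lambda)}\sum_b\ket b\otimes\nu_\lambda(G_b).
\]

\begin{lemma}[Kraus operator formula]\label{lem:kraus}
For every $\lambda\vdash n$, we have $\|\mathcal K-\widetilde{\mathcal K}\|\leq0.031$ on $V_\lambda$.
\end{lemma}

\begin{proof}
Fix the outcomes of one sweep, and consider the entire function
\[
F(t)=\prod_{a=n^2}^1\big(\cos(tJ_a)+b_a\sin(tJ_a)\big)-e^{-t^2C(\lambda)}\prod_{a=n^2}^1e^{tb_aJ_a}.
\]
To second order, the factors of the two products are $I+tb_aJ_a-t^2J_a^2/2$ and $I+tb_aJ_a+t^2J_a^2/2$. The products thus differ by $-t^2\sum_aJ_a^2+O(t^3)$. By (R3), $F$ has a zero of order at least three at $t=0$.

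For $|t|\leq\theta_0$, both products have norm at most $e^{n^3\theta_0}=e^{1/8}$. Also $|t^2C(\lambda)|\leq\theta_0^2n^4\leq1/64$. Hence $\|F(t)\|\leq3$ on this disk, and the Schwarz lemma gives $\|F(\theta)\|\leq3\kappa^3$.

This holds for every outcome, so the one-sweep versions of $\mathcal K$ and $\widetilde{\mathcal K}$ differ by at most $3\kappa^3$. The first is an isometry. Composing $T$ sweeps gives an error of at most $(1+3\kappa^3)^T-1\leq e^{0.03}-1<0.031$.
\end{proof}

\subsection{Moments of the singular values}

Let $s_1\geq\dots\geq s_n>0$ be the singular values of $G_b$, and write $s^\mu=\prod_is_i^{\mu_i}$. Below, $\E_b$ always denotes the \emph{uniform} average over $b$. Call $\mu\in\R^n$ a \emph{real partition} if $\mu_1\geq\dots\geq\mu_n\geq0$ and $\sum_i\mu_i=n$.

\begin{lemma}[Minors of a Haar random unitary]\label{lem:haar}
If $\mu$ is a real partition and $\bm Y\in U(n)$ is Haar random, then $\Delta_\mu(\bm Y)\leq1$ and $\E[-\ln\Delta_\mu(\bm Y)^2]\leq n^3$.
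\end{lemma}

\begin{proof}
Minors of a unitary have modulus at most $1$, which gives the first claim. For the second, factor a standard complex Gaussian matrix as $\bm X=\bm Y\bm R$. Then $\det\bm Y_{[k]}=\det\bm X_{[k]}/\prod_{j\leq k}\bm R_{jj}$. The variable $|\det\bm X_{[k]}|^2$ is a product of Gamma variables with shapes $1,\dots,k$, each of which has expected logarithm at least $-1$. Moreover, $\E\ln\bm R_{jj}^2\leq\ln n$ by Jensen's inequality. Thus $\E[-\ln|\det\bm Y_{[k]}|^2]\leq k(1+\ln n)\leq n^2$. The exponents $\mu_k-\mu_{k+1}$ are nonnegative and sum to $\mu_1\leq n$.
\end{proof}

\begin{lemma}[Singular value moments]\label{lem:moments}
For every real partition $\mu$, we have $\E_b[s^{2\mu}]\leq2e^{n^3}\cdot e^{2\tau C(\mu)}$.
\end{lemma}

\begin{proof}
We start with one sweep. Fix $U\in U(n)$, and for real $t$ put
\[
A_t=\prod_{a=n^2}^1e^{tb_aH_a},\qquad f_\mu(t)=\E_b\Delta_\mu(U^\dagger A_t^\dagger A_tU).
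\]
If $\mu$ is an integer partition of any size, then (R2) and (R3) give
\[
f_\mu(t)=\E_b\big\|\nu_\mu(A_t)\nu_\mu(U)\ket{v_\mu}\big\|^2=1+2t^2C(\mu)+O(t^3),
\]
because the signs are independent and $\E_be^{2tb_aJ_a}=I+2t^2J_a^2+O(t^4)$. Each Taylor coefficient of $f_\mu$ is a polynomial in $\mu$, since $\ln\Delta_\mu$ is linear in $\mu$ and vanishes at $t=0$. A polynomial is determined by its values on integer partitions. So this expansion holds for all real $\mu$.

To bound the remainder, view $A_t^\dagger A_t$ as a product of $2n^2$ exponentials and continue it to complex $t$. For $|t|\leq\theta_0$, it is within $e^{1/(4n)}-1\leq1/(3n)$ of the identity. The determinant of any $k\times k$ compression therefore has an analytic logarithm of modulus at most $k/(2n)$. A real partition satisfies $\sum_kk(\mu_k-\mu_{k+1})=n$, so $f_\mu$ extends analytically to this disk with $|f_\mu|\leq e^{1/2}<2$. Cauchy's estimates now give
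\begin{equation}\label{eq:sweep}
f_\mu(\theta)\leq1+2\theta^2C(\mu)+\frac{2\kappa^3}{1-\kappa}\leq\exp\big(2\theta^2C(\mu)+3\kappa^3\big).
\end{equation}

Next we combine the sweeps. If $X=UR$ with $U=\GS(X)$, then triangularity of $R$ implies
\[
\Delta_\mu(X^\dagger A^\dagger AX)=\Delta_\mu(U^\dagger A^\dagger AU)\cdot\Delta_\mu(X^\dagger X).
\]
The bound~\eqref{eq:sweep} is uniform in $U$, so we may apply it to one sweep at a time, conditioned on the earlier ones. For every unitary $W$, this yields
\begin{equation}\label{eq:allsweeps}
\E_b\Delta_\mu(W^\dagger G_b^\dagger G_bW)\leq e^{2\tau C(\mu)+0.03}.
\end{equation}

Finally, take a singular value decomposition $G_b=U_1\Sigma U_2$. For Haar random $\bm W$, the matrix $\bm Y=U_2\bm W$ is Haar random. Keeping one term of the Cauchy--Binet formula gives
\[
\det(\bm Y^\dagger\Sigma^2\bm Y)_{[k]}\geq(s_1\cdots s_k)^2|\det\bm Y_{[k]}|^2.
\]
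By Jensen's inequality and Lemma~\ref{lem:haar},
\[
\E_{\bm W}\Delta_\mu(\bm W^\dagger G_b^\dagger G_b\bm W)\geq s^{2\mu}\cdot\E\Delta_\mu(\bm Y)^2\geq s^{2\mu}e^{-n^3}.
\]
Average over $b$ and compare with~\eqref{eq:allsweeps}.
\end{proof}

\subsection{Analysis of the cooling round}

\begin{proof}[Proof of Theorem~\ref{thm:cool}]
The first item holds because tensor powers and histogram projectors commute with permutations.

For the second item, it is enough to consider a unit vector $\ket\psi\in V_\lambda$. Let $Q_{b,W}$ be the projector onto the orthogonal complement of $\nu_\lambda(\GS(G_bW))\ket{v_\lambda}$ in $V_\lambda$. By (R1), it represents the event that Step 4 fails to report $\lambda$. We first bound the failure weight when $\mathcal K$ is replaced by $\widetilde{\mathcal K}$, which is
\[
\widetilde p=e^{-2\tau C(\lambda)}\E_b\E_{\bm W}\big\|Q_{b,\bm W}\,\nu_\lambda(G_b)\ket\psi\big\|^2.
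\]

Fix $b$, write $G_b=U_1\Sigma U_2$, and let $\bm Y=U_2\bm W$. Let $\mathcal I=\{i<n:\lambda_i>\lambda_{i+1}\}$ and $\gamma=\max_{i\in\mathcal I}s_{i+1}/s_i$, with $\gamma=0$ if $\mathcal I$ is empty. On a vector of weight $h$, the matrix $\nu_\lambda(\Sigma)$ acts as $s^h$. By (R1),
\begin{equation}\label{eq:rankone}
\nu_\lambda(\Sigma)=s^\lambda\big(\ketbra{v_\lambda}+E\big),
\end{equation}
where $E$ is Hermitian, annihilates $\ket{v_\lambda}$, and has norm at most $\gamma$.

By (R2), the kernel of $Q_{b,\bm W}$ is spanned by $\nu_\lambda(U_1)\nu_\lambda(\Sigma)\nu_\lambda(\bm Y)\ket{v_\lambda}$. This vector has a component of norm $s^\lambda\Delta_\lambda(\bm Y)$ along $\nu_\lambda(U_1)\ket{v_\lambda}$, and an orthogonal component of norm at most $s^\lambda\gamma$. Hence $\|Q_{b,\bm W}\,\nu_\lambda(U_1)\ket{v_\lambda}\|\leq\gamma/\Delta_\lambda(\bm Y)$. Using~\eqref{eq:rankone} again,
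\begin{equation}\label{eq:fail}
\big\|Q_{b,\bm W}\,\nu_\lambda(G_b)\ket\psi\big\|\leq s^\lambda\Big(\frac\gamma{\Delta_\lambda(\bm Y)}+\gamma\Big)\leq\frac{2s^\lambda\gamma}{\Delta_\lambda(\bm Y)}.
\end{equation}

For each $b$, Lemma~\ref{lem:haar} and Markov's inequality show that $\Delta_\lambda(\bm Y)^2<e^{-100n^3}$ with probability at most $1/100$. This event contributes at most $\|\widetilde{\mathcal K}\ket\psi\|^2/100\leq0.0107$ to $\widetilde p$. On its complement we use~\eqref{eq:fail}, together with
\[
s^{2\lambda}\gamma^2\leq s^{2\lambda}\gamma\leq\sum_{i\in\mathcal I}s^{2(\lambda-\alpha_i/2)}.
\]
For $i\in\mathcal I$, the vector $\lambda-\alpha_i/2$ is a real partition, and
\[
C(\lambda-\alpha_i/2)=C(\lambda)-(\lambda_i-\lambda_{i+1})-\tfrac12\leq C(\lambda)-\tfrac32.
\]
Lemma~\ref{lem:moments} and~\eqref{eq:params} therefore give
\[
\widetilde p\leq0.0107+4e^{100n^3}\cdot n\cdot2e^{n^3}\cdot e^{-3\tau}=0.0107+8n\,e^{-19n^3}<0.011.
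\]
By Lemma~\ref{lem:kraus} and the triangle inequality, the true failure probability is at most $(\sqrt{0.011}+0.031)^2<0.1$.

For the third item, recall that $L=\poly(n)$. In Step 1, compute a description of $g(z)$ by an iterated matrix product and fan it out to the $n$ labels. Apply Lemma~\ref{lem:unitary} to all labels at once, and uncompute the descriptions. Step 2 has constant depth. Step 3 is covered by Fact~\ref{fact:nc}, because the singular values of $\bm G\bm W$ lie in $[e^{-L\theta},e^{L\theta}]$. In Step 4, use Lemma~\ref{lem:unitary} again, compute the histogram reversibly, and measure it after uncomputing the workspace. Precision $\poly(n,p)$ makes the total error at most $2^{-p}$.
\end{proof}

\section{The random purification channel}\label{sec:channel}

\subsection{Labeling and symmetrizing}

Step 1 of Figure~\ref{fig:purify} is the isometry from $(\C^d)^{\otimes n}$ into $\vee^n(\C^d\otimes\C^n)$ given by
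\[
\Lambda\ket\psi=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}P(\pi)\ket\psi_\A\otimes P(\pi)\ket{1,2,\dots,n}_\B.
\]
Symmetrization is known to have low-depth circuits~\cite{BKS+18,LCG24}. We include a short construction.

\begin{lemma}[Parallel symmetrization]\label{lem:sym}
The isometry $\Lambda$ has an $(n+\log d)$-shallow circuit.
\end{lemma}

\begin{proof}
Encode an arrangement $(j_1,\dots,j_n)$ of $[n]$ by its relative ranks $c_k=|\{l\leq k:j_l\leq j_k\}|$. This is a bijection onto $[1]\times\dots\times[n]$. Its inverse is $j_k=f_n\circ\dots\circ f_{k+1}(c_k)$, where $f_l(t)=t+\mathbf 1[t\geq c_l]$. Both directions are $n$-shallow, the inverse by composing function tables along a binary tree. The uniform superposition over $[k]$ takes $\polylog(k)$ gates. So by Fact~\ref{fact:nc}, we can prepare the uniform superposition over arrangements in $\B$, with no garbage.

It remains to move copy $j_k$ to position $k$. Place the copies in the first column of an $n\times n$ array of otherwise blank registers. In each row $l$, a binary tree of controlled swaps moves copy $l$ to the column $k$ with $j_k=l$. In each column, a second tree moves its copy to the top. The control bits are computed from $\B$, fanned out, and later uncomputed. All other registers end blank.
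\end{proof}

\subsection{Correctness and depth}

The output of the channel is determined by its symmetries and one marginal.

\begin{lemma}[Recognizing a random purification]\label{lem:unique}
Let $\omega$ lie in the domain of $\pur^{d,r}$. Suppose that a state $\sigma_{\A\B}$ is supported on $\vee^n(\C^d\otimes\C^r)$, commutes with $V^{\otimes n}_\B$ for all $V\in U(r)$, and satisfies $\tr_\B\sigma=\E_{\bm\pi}P(\bm\pi)\omega P(\bm\pi)^\dagger$. Then $\sigma=\pur^{d,r}(\omega)$.
\end{lemma}

\begin{proof}
The $V_\lambda^r$ are inequivalent irreducible representations of $U(r)$. By~\eqref{eq:howe} and Schur's lemma, the first two conditions imply that $\sigma$ has the form~\eqref{eq:channel}, with some matrices $\sigma_\lambda$ in place of $\omega_\lambda$. Its marginal on $\A$ is then $\bigoplus_\lambda(I/\dim\mathrm{Sp}_\lambda)\otimes\sigma_\lambda$. By Schur's lemma for $S_n$, the permutation average of $\omega$ is $\bigoplus_\lambda(I/\dim\mathrm{Sp}_\lambda)\otimes\omega_\lambda$. Thus $\sigma_\lambda=\omega_\lambda$.
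\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:purify}]
Consider first the exact algorithm of Figure~\ref{fig:purify}, with no limit on the number of rounds. If $r>n$, regard $\C^n$ as a subspace of $\C^r$. Let $\omega$ lie in the domain of the channel.

Permutations commute with $\Pi_\lambda$, and by~\eqref{eq:howe} the registers $\A$ and $\B$ of a symmetric state occupy matching blocks. Hence
\begin{equation}\label{eq:match}
(\Pi_\lambda)_\B\,\Lambda=\Lambda\,\Pi_\lambda.
\end{equation}
After Step 1, the labels are therefore supported on blocks with $\ell(\lambda)\leq r$. The Kraus operators of a cooling round are block diagonal, so this remains true. In block $\lambda$, each round reports $\lambda$ with probability at least $0.9$, whatever happened earlier, and this outcome ends Step 2. So the probability of needing more than $K$ rounds is at most $10^{-K}$. The same bound holds if the input is entangled with a reference system.

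We now check the hypotheses of Lemma~\ref{lem:unique} for the output, averaged over all outcomes. Every Kraus operator applied to $\B$ commutes with permutations, so the state stays in the symmetric subspace. When Step 2 ends, all labels lie in $[r]$. Step 3 makes the state invariant under $U(r)$. Finally, the label states in the definition of $\Lambda$ are orthonormal, so the marginal on $\A$ after Step 1 is the permutation average of $\omega$. Steps 2 and 3 form a trace-preserving map on $\B$ alone and do not change this marginal. The exact algorithm therefore implements $\pur^{d,r}$.

For the circuit, allow $K=O(\log(1/\delta))$ rounds, each controlled on the earlier rounds not having ended Step 2. Truncation changes the channel by at most $2\cdot10^{-K}\leq\delta/3$ in diamond norm. Implement each round to error $\delta/(3K)$ by Theorem~\ref{thm:cool}. Implement Step 1 by Lemma~\ref{lem:sym}, and Step 3 to error $\delta/3$ by Fact~\ref{fact:nc} and Lemma~\ref{lem:unitary}. The result is a sequence of $K+2$ circuits, each of which is $N$-shallow.
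\end{proof}

\section{Other entangled measurements in parallel}\label{sec:apps}

\subsection{Weak Schur sampling and quasi-purification}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
Apply $\Lambda$, run $K$ cooling rounds, and report the lexicographically largest histogram seen. Suppose that the input lies in block $\lambda$. By~\eqref{eq:match} and (R1), no histogram exceeds $\lambda$. By Theorem~\ref{thm:cool}, one of them equals $\lambda$ except with probability $10^{-K}$. Take $K=O(\log(1/\delta))$, and implement the rounds precisely enough that the total failure probability is at most $c\delta^2$, for a small constant $c$.

Make this circuit unitary by deferring its measurements. Run it, copy the answer, and run it backwards. A unit vector $\ket\psi$ in block $\lambda$ is mapped to within $2\sqrt c\,\delta$ of $\ket\psi\ket\lambda\ket0$. The circuit acts on the input registers only by controlled permutations, which commute with every $\Pi_\lambda$. The errors from different blocks are thus orthogonal, and the same bound holds for superpositions of blocks. Measuring the copied answer proves the first item.

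For the second item, follow this by the circuit of Theorem~\ref{thm:purify} with $r=\ell(\bm\lambda)\leq n$. The value of $r$ enters only through the classical stopping test and the classical sampling of $\bm V$, so it may be supplied at run time.
\end{proof}

\subsection{Hayashi's measurement}

Hayashi's measurement~\cite{Hay98} is the POVM on $\vee^n\C^D$ whose density with respect to the uniform measure on unit vectors is proportional to $\ketbra u^{\otimes n}$. We implement it by passing to occupation numbers, as in~\cite{LCG24}, and making a heterodyne measurement of each mode.

\begin{proposition}[Parallel Hayashi measurement]\label{prop:hayashi}
For $0<\eta<1$, there is an $(n+D+1/\eta)$-shallow circuit with the following property. On any state in $\vee^n\C^D$, its output can be coupled with the outcome of Hayashi's measurement so that the two are within $\eta$ with probability at least $1-\eta$.
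\end{proposition}

\begin{proof}
For a histogram $k=(k_1,\dots,k_D)$ with total $n$, let $\ket{e_k}$ be the uniform superposition of the strings with histogram $k$. These vectors form an orthonormal basis of $\vee^n\C^D$.

We first implement $\ket k\ket0\mapsto\ket k\ket{e_k}$. Cut $[n]$ into consecutive intervals of lengths $k_1,\dots,k_D$. An arrangement of $[n]$ is equivalent to a string of histogram $k$, which records the interval of each entry, together with an ordering of each interval. Encode these orderings by relative ranks, as in Lemma~\ref{lem:sym}. Given $k$, this bijection is shallow in both directions. It maps the uniform superposition over arrangements to $\ket{e_k}$ tensored with uniform superpositions over sets $[c]$, where the sizes $c$ are determined by $k$. Erase those superpositions using Lemma~\ref{lem:unitary}. Computing the histogram and then running this circuit backwards implements $\ket{e_k}\mapsto\ket{k_1}\cdots\ket{k_D}$.

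Now measure each of these $D$ registers with the POVM $\{\ketbra z\,d^2z/\pi\}_{z\in\C}$, where
\[
\ket z=e^{-|z|^2/2}\sum_{j=0}^n\frac{z^j}{\sqrt{j!}}\ket j.
\]
For $z\in\C^D$, the vector $\ket{z_1}\cdots\ket{z_D}$ pulls back to $e^{-\|z\|^2/2}z^{\otimes n}/\sqrt{n!}$ in the symmetric subspace. Hence $\bm z/\|\bm z\|$ is distributed as Hayashi's outcome, and $\|\bm z\|^2$ is a Gamma variable of shape $n+D$. This variable lies in $[\eta/4,4(n+D)/\eta]$ except with probability $\eta/2$.

It thus suffices to record each $\bm z_i$ to inverse polynomial precision inside a disk of polynomial radius, with one extra outcome for the outside. This coarser POVM has polynomially many outcomes on a space of dimension $n+1$. It dilates to a fixed unitary of polynomial dimension, which Lemma~\ref{lem:unitary} applies to all $D$ registers at once. Choose the precision so that the total implementation error is at most $\eta/2$.
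\end{proof}

\end{document}
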